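# ON THE PRICE OF UNIVERSAL ORDERING, DISCRIMINATION AND DECODING WITHOUT TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-state machine with real outputs ranks the strings of length $n$ by their accumulated output. We let the machine vary arbitrarily in time, as it does when it also reads real-valued side information, and we let its outputs be polynomials in $d$ unknown parameters. Every type may then consist of a single string. We prove that, for fixed degree and alphabet size $\alpha$, one ordering gives every string a rank at most $2^{O(d\log(nk)\log n)}$ times its rank under any parameter value. No boundedness or ergodicity is assumed, and the states may be hidden if strings are scored by their best path. For unifilar machines with $n^{\gamma}\le k\le\alpha^n$, where $\gamma>0$ is fixed, we determine the logarithm of the worst-case factor up to constants. It is $o(n)$ if and only if $d\log k=o(n)$. We obtain a universal discriminator, and a decoder whose random-coding error probability is within the same factor of that of the best metric in the family, on every channel with a finite input alphabet.

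## SUMMARY

A time-varying finite-state machine (FSM) over $A=\{0,\dots,\alpha-1\}$ consists of a set $S$ of $k$ states, an initial state $z_0$, and sets of transitions $E_i\subseteq S\times A\times S$, $1\le i\le n$. In a *family* of such machines, each transition $e\in E_i$ has a real output $g_i(e;\theta)$, where $\theta$ ranges over a set $\Theta\subseteq\mathbb R^d$. The *score* $g_\theta(\pi)$ of a path $\pi$ of consecutive transitions is the sum of its outputs. For $x\in A^n$, let

$$G_\theta(x)=\max\{g_\theta(\pi):\ \pi\text{ starts at }z_0\text{ and spells }x\}.$$

The set $L$ of sequences having such a path is assumed nonempty, and $G_\theta=-\infty$ outside $L$. The family is *unifilar* if, at each time, a state and a letter allow at most one transition. Throughout, $n,\alpha\ge2$, $d\ge1$, and logarithms are to base 2.

A family has *degree* $\Delta\ge1$ if, for any two paths over the same time interval, the sign of their score difference is determined by the sign of a polynomial in $\theta$ of degree at most $\Delta$. Polynomial outputs of degree $\Delta$ have this property. A unifilar source whose letter probabilities are positive polynomials of degree $\Delta$ gives a family of degree $n\Delta$, with log-probabilities as outputs.

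We study the problem of ordering $A^n$ by decreasing score when $\theta$ is unknown. The rank of $x$ is

$$M_\theta(x)=|\{x'\in A^n:\ G_\theta(x')\ge G_\theta(x)\}|.$$

(To break ties in $L$ lexicographically, subtract $\xi(\theta)a\alpha^{-i}$ from the output of letter $a$ at time $i$, with $\xi(\theta)>0$ small enough. This changes neither $d$ nor $\Delta$.) The *price* of the family is

$$R=\min_M\ \sup_{\theta,\,x}\ \frac{M(x)}{M_\theta(x)},$$

where $M$ ranges over the one-to-one mappings from $A^n$ to $\{1,\dots,\alpha^n\}$. With $M_*(x)=\min_\theta M_\theta(x)$, we have

$$R=\max_{m\ge1}\ \frac1m\,\bigl|\{x:\ M_*(x)\le m\}\bigr|.\tag{1}$$

Indeed, every ordering gives some member of this set a rank at least equal to its cardinality, and the ordering $M_u$ by increasing $M_*$ attains (1).

Weinberger, Ziv and Lempel [1] studied the expected ratio of ranks for a fixed time-invariant unifilar source. They showed that a ratio polynomial in $n$ is attainable and, in general, unavoidable. Finer results for memoryless sources appear in [2]. In that setting the sequences fall into polynomially many types, on each of which all scores are constant.

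Ordering is also the basis of universal decoding [3], where the scores depend on the received sequence. Merhav [4] proved universality relative to any class of metrics that induces subexponentially many types. Elkayam and Feder [5], [6] decode by the best rank in the family, which reduces the problem to estimating a quantity like (1). For continuous outputs, the estimates known to us concern particular models or require regularity of the channel [4], [7], [8].

With real side information, every type may be a singleton. A small number of parameters does not help by itself. If $v(x)$ is the integer with digits $x$, then the scores $2\theta v(x)-v(x)^2$ put every sequence first for some $\theta$, so $R=\alpha^n$. We show that the price is controlled by the product of the number of parameters and the number of bits of memory. Define

$$\Lambda_n(w)=\min\left\{n\log\alpha,\ \ dw\log\Bigl(2+\frac{n\log\alpha}{dw}\Bigr)\right\}.$$

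We begin with a lower bound.

**Theorem 1:** Let $(2\alpha\log n)^4\le k\le\alpha^n$. There is a unifilar family with at most $k$ states, $L=A^n$, and outputs affine in $\theta\in\mathbb R^d$, and there is a set $Z\subseteq A^n$, such that each member of $Z$ is the unique maximizer of some $G_\theta$ and

$$\log R\ \ge\ \log|Z|\ \ge\ \tfrac1{16}\Lambda_n(\log k).$$

Theorem 1 concerns only the term $m=1$ of (1), which is the subject of the theory of parametric shortest paths. Its proof adapts the nested construction of Carstensen [9] and of Mulmuley and Shah [10] to a shift register. Upper bounds for that term are due to Gusfield [11] for one parameter. For more parameters, see Gajjar and Radhakrishnan [12], and the work of Chillara, Gajjar and Raja discussed in [13].

Discrimination and decoding depend on exponentially large ranks $m$, about which a count of optimal paths says nothing. Our main result covers all ranks at once. An *acceptance set* is a set $\{x:G_\theta(x)\ge\tau\}$, with $\theta\in\Theta$ and $\tau$ real.

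**Theorem 2:** Consider a family of degree $\Delta$, and let $w=\log(nk\alpha\Delta)$. The following hold with an absolute constant $C$.

a) We have $\log R\le C\,dw\log(2+n/d)$. If the family is unifilar, then $\log R\le C\Lambda_n(w)$.

b) For $0<\eta\le1$, there is a list of at most $2^{Cd(w+\log(1/\eta))\log n}$ sets such that every acceptance set $S_1$ is contained in a listed set of size at most $(1+\eta)|S_1|$.

c) If $k=1$, $L=A^n$, and the outputs are polynomials of degree at most $\Delta$, then $\log R\le C\,dw$. For $d\le n$, some such family with affine outputs has $\log R\ge d\log(n/d)$.

Since $\Lambda_n(w)\le(w/w')\Lambda_n(w')$ for $w\ge w'$, the two theorems match when $\log k$ is at least of the order of $\log n$.

**Corollary:** Fix $\alpha$, $\Delta$ and $\gamma>0$. For large $n$, every $d$, and $n^\gamma\le k\le\alpha^n$, the largest value of $\log R$ over unifilar families is within constant factors of $\Lambda_n(\log k)$. It is $o(n)$ if and only if $d\log k=o(n)$.

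Thus, for fixed $d$ and $k=n$, the optimal exponent $n^{-1}\log R$ is of order $(\log n)^2/n$ in the worst case, compared with $(\log n)/n$ in [1]. It still tends to zero with $2^{o(n)}$ states. A clock multiplies the number of states by at most $n+1$, so the Corollary also holds for time-invariant machines when $n^{1+\gamma}\le k\le\alpha^n$.

For $2\le k\le n^{o(1)}$ our bounds do not match in general. In particular, we do not know whether $R$ is polynomial in $n$ for fixed $k\ge2$ and $d$. We make no claim about the time needed to compute $M_u$.

The proof of Theorem 2 replaces types by classes of words of nearly equal rank, formed recursively on dyadic time intervals. These classes depend on $\theta$, but only through a small number of comparisons. Rounding by quantiles comes from approximate counting of knapsack solutions [14], and part c) uses Dyer's rounding [15]. Counting sign patterns stage by stage is familiar in learning theory [16], [17]. Lemma 3 below shows that the rounding errors stay small even when a sequence has exponentially many paths.

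By (1), the price of a union of families is at most the sum of their prices. This extends Theorem 2 a) to piecewise polynomial outputs. For example, let the outputs be computed from arbitrary features of the transitions by a rectified-linear network with $d$ weights, $U$ units and $\ell$ layers. Lemma 1 below, applied layer by layer, splits $\Theta$ into at most $(22\ell Unk^2\alpha)^{d\ell}$ parts, on each of which the outputs are polynomials of degree at most $\ell$. Hence $\log R=O(d(\ell+\log n)\log(nk\alpha U))$.

Next, consider discrimination between a uniformly random sequence and a signal in noise. As in [1], a universal discriminator must accept whatever any member of the family accepts at a given false-alarm level, while accepting few sequences in all.

**Theorem 3:**

a) For every family, the nested sets $S_U(\lambda)=\{x:M_*(x)\le\alpha^{(1-\lambda)n}\}$, $0<\lambda<1$, satisfy $|S_U(\lambda)|\le R\,\alpha^{(1-\lambda)n}$. Each $S_U(\lambda)$ contains every acceptance set of size at most $\alpha^{(1-\lambda)n}$.

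b) Let $n'=\lambda n\ge2$ be an integer, and let $(2\alpha\log n')^4\le k\le\alpha^{n'}$. For some unifilar family with affine outputs, the union of the acceptance sets of size exactly $\alpha^{(1-\lambda)n}$ has at least $2^{\Lambda_{n'}(\log k)/16}\,\alpha^{(1-\lambda)n}$ elements.

Finally, consider a channel with input $x\in A^n$ and output $y$ in a standard Borel space. For each $y$, let the decoding metrics $G_\theta(x\mid y)$ form a family with price $R(y)$. The Borel set $\Theta$ and the set $L$ do not depend on $y$, and the metrics are Borel functions of $(\theta,y)$. Draw $J\ge2$ codewords independently and uniformly from $L$. Constant-composition codes are included, at the cost of a factor $(n+1)^\alpha$ in $k$. Let $P_e(\theta)$ be the average error probability of the decoder that maximizes $G_\theta$, with ties counted as errors.

**Theorem 4:**

a) On every channel, the decoder that minimizes $M_u(x\mid y)$ has average error probability at most $\sup_yR(y)\cdot\inf_\theta P_e(\theta)$. If all the families have at most $k$ states and degree $\Delta$, then Theorem 2 a) bounds this factor.

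b) Let $k$ and $Z$ be as in Theorem 1, and suppose that $(J-1)|Z|\le\alpha^n$. There are unifilar affine metrics with at most $k$ states such that every decoder has, on some channel, average error probability at least $\frac14|Z|\inf_\theta P_e(\theta)$.

For example, take a fixed alphabet, real outputs $y_i$, and the intersymbol-interference metrics

$$G_\theta(x\mid y)=-\sum_{i=1}^n\Bigl(y_i-\sum_{j=0}^{\mu}\theta_jx_{i-j}\Bigr)^2,$$

where $x_i=0$ for $i\le0$. Here $k=\alpha^\mu$ and $d=\mu+1$. If $\mu=o(\sqrt n)$, one decoder attains the random-coding exponent of the best choice of taps. This requires no bound on the taps and no assumption on the actual channel.

## PROOFS

**Proof of Theorem 1:** Put $\beta=n\log\alpha/(d\log k)$, and suppose first that $\beta\ge1$. Let

$$c=\Bigl\lfloor\frac{\log k}{2\log\alpha}\Bigr\rfloor,\qquad m=\Bigl\lfloor\log\frac n{dc}\Bigr\rfloor,\qquad q=\Bigl\lfloor\frac{\alpha^c}{m}\Bigr\rfloor.$$

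Then $\frac12\log(2\beta)\le m\le\log n$. Since $\alpha^c\ge\sqrt k/\alpha$, the hypothesis on $k$ gives $q\ge k^{1/4}$.

We first use one parameter and $2^m-1$ blocks of $c$ letters. Read block $t$ as an integer $s_t\in[0,\alpha^c)$, and put $s_0=0$. Write $t=2^j(2r+1)$, call $j$ the *level* of $t$, and define

$$\sigma_t=(-1)^r,\qquad u_t=\sigma_t(s_t-s_{t-1}).$$

For $t$ of level $j$ and $i<j$, let

$$D_{t,i}=u_{t+2^i}\,s_{t+2^i-1}-u_{t-2^i}\,s_{t-2^i}.$$

For $0\le j<m$, let

$$F_j=\sum_{t\text{ of level }j}\Bigl[u_t(u_t+1)-2q^{j+1}\theta u_t+2\sigma_t\sum_{i<j}q^{j-i}D_{t,i}\Bigr].$$

Each $F_j$ is a sum of terms that are affine in $\theta$ and involve at most two adjacent blocks. A time-varying shift register with $\alpha^{2c}\le k$ states can therefore accumulate any linear combination of the $F_j$.

Fix digits $a_0,\dots,a_{m-1}\in\{0,\dots,q-1\}$, and take $\theta=\sum_ia_iq^{-i-1}+\frac12q^{-m}$. Let $s^*$ be the sequence with $u_t=a_j$ whenever $t$ has level $j$. The signs $\sigma_t$ alternate within each level, starting with $+1$. Hence $0\le s_t^*\le m(q-1)<\alpha^c$, and $s^*$ is a valid sequence.

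We claim that $s^*$ is the unique lexicographic minimizer of $(F_0,\dots,F_{m-1})$. Consider the sequences whose $u_t$ agree with those of $s^*$ at all levels below $j$. Let $t$ have level $j$, and let $i<j$. The positions $t\pm2^i$ have level $i$, and every position strictly between them, other than $t$, has a level below $i$. Therefore

$$D_{t,i}=a_i(s_{t+2^i-1}-s_{t-2^i})=a_i\sigma_tu_t+\text{const}.$$

On these sequences, then,

$$F_j=\sum_{t\text{ of level }j}\bigl[u_t(u_t+1)-2\rho_ju_t\bigr]+\text{const},\qquad \rho_j=q^{j+1}\theta-\sum_{i<j}q^{j-i}a_i\in(a_j,a_j+1).$$

The function $u(u+1)-2\rho_ju$ increases by $2(u+1-\rho_j)$ from $u$ to $u+1$, so its unique integer minimizer is $a_j$. The claim follows by induction on $j$.

Only finitely many sequences and values of $\theta$ are involved. Hence, for one sufficiently small $\delta>0$, the score $-\sum_j\delta^jF_j$ is uniquely maximized by $s^*$ for each of the $q^m$ choices of digits.

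Concatenate $d$ copies with separate parameters, and give each remaining letter $a$ the output $-a$. This yields $q^{dm}$ unique maximizers, so

$$\log|Z|\ge\tfrac18\,d\log k\,\log(2\beta)\ge\tfrac1{16}\,d\log k\,\log(2+\beta).$$

If $\beta<1$, use only $d'=\lfloor n\log\alpha/\log k\rfloor\ge1$ of the parameters. The first inequality then gives $\log|Z|\ge\frac18d'\log k\ge\frac1{16}n\log\alpha$. In both cases $R\ge|Z|$ by (1). ∎

The proof of Theorem 2 uses one external result, a form of Warren's theorem.

**Lemma 1:** Any $D\ge1$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(22\Delta D)^d$ sign vectors in $\{-,0,+\}^D$.

For $D\ge d$, this follows from the bound $(8e\Delta D/d)^d$ of [16]. For $D<d$, it is trivial.

**Lemma 2:** Let $\kappa\ge1$. Suppose that a list of $K$ sets contains, for every $\theta$ and every $x\in L$, a set $B\ni x$ with $|B|\le\kappa M_\theta(x)$. Then $R\le\kappa K$.

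*Proof:* For $m<\alpha^n$, the set $\{M_*\le m\}$ lies in $L$ and is covered by listed sets of size at most $\kappa m$. Apply (1). ∎

**The construction.** Fix integers $b\ge1$ and $0\le h\le\lceil\log n\rceil$, and a number $0<\delta\le1$. We take either $b=1$ or, for a unifilar family, $b=\lceil w/\log\alpha\rceil$.

For $0\le j\le h$, cut $\{1,\dots,n\}$ into consecutive intervals of length $b2^j$, the last one possibly shorter. A *node* of level $j$ is a tuple $\nu=(j,I,z,z')$, where $I$ is one of these intervals and $z,z'\in S$. Its paths are the paths over $I$ from $z$ to $z'$. Let $X_\nu$ be the set of words they spell. For $u\in X_\nu$, let $G_\nu(u)$ be the largest score of a path of $\nu$ that spells $u$.

There are at most $V=n^2k^2$ nodes. With either choice of $b$, a node of level 0 has at most $\alpha^b\le2^{2w}$ paths. Put

$$\epsilon=\frac{\delta}{2V},\qquad Q=1+\frac{n\ln\alpha}{\ln(1+\epsilon)}.$$

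Then $(1+\epsilon)^V\le1+\delta$ and $\log Q=O(w+\log(1/\delta))$.

Fix $\theta$. The *best* of several paths is the one with the largest score, with ties resolved by an order that does not depend on $\theta$. Proceeding upward from level 0, we assign to every $u\in X_\nu$ a *representative* $r_\nu(u)$. This is a path of $\nu$, which need not spell $u$.

*Step 1 (joining).* At level 0, let $p_\nu(u)$ be the best path of $\nu$ that spells $u$. At level $j\ge1$, suppose that $I$ consists of two intervals $I',I''$ of level $j-1$, and split $u=u'u''$ accordingly. Let $p_\nu(u)$ be the best of the concatenations

$$r_{(j-1,I',z,s)}(u')\ \,r_{(j-1,I'',s,z')}(u''),$$

over the states $s$ for which both parts are defined. If $I$ is itself an interval of level $j-1$, put $p_\nu=r_{(j-1,I,z,z')}$. In all cases, write $H_\nu(u)=g_\theta(p_\nu(u))$.

*Step 2 (rounding).* Let $T(u)=|\{v\in X_\nu:H_\nu(v)\ge H_\nu(u)\}|$. Divide $X_\nu$ into classes according to the value of $\lfloor\log_{1+\epsilon}T(u)\rfloor$. Let $r_\nu(u)$ be the best of the paths $p_\nu(v)$ with $v$ in the class of $u$. Write $\hat H_\nu(u)=g_\theta(r_\nu(u))$.

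The mapping $r_\nu$ takes at most $Q$ values. Moreover, for every real $\tau$,

$$\hat H_\nu\ge H_\nu,\qquad |\{\hat H_\nu\ge\tau\}|\le(1+\epsilon)\,|\{H_\nu\ge\tau\}|.\tag{2}$$

The first inequality is clear. For the second, suppose that $\{\hat H_\nu\ge\tau\}$ is nonempty, and choose $u$ in it with the least $H_\nu(u)$. The set then has at most $T(u)$ elements. Some $v$ in the class of $u$ has $H_\nu(v)=\hat H_\nu(u)\ge\tau$. Thus $T(u)\le(1+\epsilon)T(v)\le(1+\epsilon)|\{H_\nu\ge\tau\}|$.

**Lemma 3:** For every node $\nu$ of level $h$ and every real $\tau$,

$$\hat H_\nu\ge G_\nu,\qquad|\{\hat H_\nu\ge\tau\}|\le(1+\delta)\,|\{G_\nu\ge\tau\}|.$$

*Proof:* Let $\nu=(h,I,z,z')$. For $j\le h$, let $I_1,\dots,I_t$ be the intervals of level $j$ inside $I$. Suppose that a function $K_\omega$ on $X_\omega$ is given for every node $\omega$ of level $j$, and extend it by $-\infty$ outside $X_\omega$. For a word $u=u_1\cdots u_t$ over $I$, define

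$$F(u)=\max_{s_0=z,\ s_1,\dots,s_{t-1},\ s_t=z'}\ \sum_{l=1}^tK_{(j,I_l,s_{l-1},s_l)}(u_l).$$

At level 0, the choice $K=H$ gives $F=G_\nu$. By Step 1, the choice $K=\hat H$ at level $j$ gives the same $F$ as the choice $K=H$ at level $j+1$. At level $h$, the choice $K=\hat H$ gives $F=\hat H_\nu$. We can therefore pass from $G_\nu$ to $\hat H_\nu$ in at most $V$ moves, each of which replaces a single $H_\omega$ by $\hat H_\omega$. No move decreases $F$.

Consider one move. Let $v$ be the part of $u$ in the interval of $\omega$, and let $\bar v$ be the rest of $u$. Before the move,

$$F(u)=\max\{F_0(u),\ O(\bar v)+H_\omega(v)\}.$$

Here $F_0$ is the maximum over the state sequences that do not use $\omega$, and $O(\bar v)$ is the largest sum of the other terms over those that do. The move changes neither $F_0$ nor $O$. Let

$$B=\{u:O(\bar v)+H_\omega(v)\ge\tau\},\qquad \hat B=\{u:O(\bar v)+\hat H_\omega(v)\ge\tau\}.$$

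Apply (2) with threshold $\tau-O(\bar v)$, and sum over all $\bar v$ with $O(\bar v)$ finite. This gives $B\subseteq\hat B$ and $|\hat B\setminus B|\le\epsilon|B|$.

Before the move, $B\subseteq\{F\ge\tau\}$, and the move adds only elements of $\hat B\setminus B$ to this set. It therefore multiplies $|\{F\ge\tau\}|$ by at most $1+\epsilon$. All the moves together multiply it by at most $(1+\epsilon)^V\le1+\delta$. ∎

Call the collection of all the mappings $r_\nu$ the *table* of $\theta$. A table records paths, not their scores.

**Lemma 4:** The number $N$ of distinct tables satisfies $\log N=O\bigl(d(h+1)(w+\log(1/\delta))\bigr)$.

*Proof:* Suppose that the mappings at all levels below $j$ are given. Each node $\nu$ of level $j$ then has a list of candidates for $p_\nu(u)$ that does not otherwise depend on $\theta$. For $j=0$, it consists of all the paths of $\nu$. For $j\ge1$, it consists of at most $kQ^2$ paths formed from representatives. Put $P=\max\{2^{2w},kQ^2\}$.

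Both steps of the construction use $\theta$ only to compare the scores of two candidates of the same node. There are at most $nk^2$ nodes of level $j$. All the mappings of that level are therefore determined by the signs of at most $nk^2P^2$ fixed polynomials of degree at most $\Delta$. Applying Lemma 1 at each level gives

$$N\le(22\Delta nk^2P^2)^{d(h+1)}.\qquad∎$$

**Proof of Theorem 2:**

a) Take $\delta=1$, and let $h$ be the least nonnegative integer with $db2^h\ge n$. There are $t\le d$ intervals $I_1,\dots,I_t$ of level $h$, and $h+1\le3\log(2+n/(db))$.

We form a list of sets as follows. Choose a table and states $z_1,\dots,z_t$, and put $\nu_l=(h,I_l,z_{l-1},z_l)$. For each $l$, choose a value of $r_{\nu_l}$, and let $B_l\subseteq X_{\nu_l}$ be its preimage. List the set $B_1\times\dots\times B_t$. At most $N(kQ)^d$ sets are listed.

Given $\theta$ and $x\in L$, take the table of $\theta$, and let $z_1,\dots,z_t$ be the states of a best path for $x$ at the ends of the intervals. Write $x=u_1\cdots u_t$, and put

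$$m_l=|\{v\in X_{\nu_l}:G_{\nu_l}(v)\ge G_{\nu_l}(u_l)\}|.$$

Any concatenation of words from these $t$ sets has score at least $\sum_lG_{\nu_l}(u_l)=G_\theta(x)$. Hence $\prod_lm_l\le M_\theta(x)$.

Let $B_l$ be the preimage that contains $u_l$. On $B_l$, the function $\hat H_{\nu_l}$ is constant and at least $G_{\nu_l}(u_l)$. Lemma 3 gives $|B_l|\le2m_l$. Thus $x$ lies in a listed set of size at most $2^dM_\theta(x)$. By Lemmas 2 and 4,

$$\log R\le\log N+d\log(2kQ)=O\Bigl(dw\log\Bigl(2+\frac n{db}\Bigr)\Bigr).$$

The two choices of $b$, together with $R\le\alpha^n$, give the two bounds.

b) Take $b=1$, $h=\lceil\log n\rceil$ and $\delta=\eta/k$. There is a single interval of level $h$. An acceptance set $S_1$ is the union of the sets $\{G_\nu\ge\tau\}$ over the $k$ nodes of level $h$ that start at $z_0$. By Lemma 3, the union of the corresponding sets $\{\hat H_\nu\ge\tau\}$ contains $S_1$ and has at most $(1+k\delta)|S_1|$ elements.

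This union is determined by the table, by the order of the scores of the at most $kQ$ representatives of these nodes, and by the number of these scores that reach $\tau$. By Lemma 1, there are at most $N(22\Delta k^2Q^2)^d(kQ+1)$ possibilities. Lemma 4 completes the proof.

c) Fix $\theta$ and $x$, and write $g_i(a)$ for the output of letter $a$ at time $i$. Put $c_i(a)=\max_{a'}g_i(a')-g_i(a)$ and $\tau=\sum_ic_i(x_i)$. The set $S_1=\{v\in A^n:\sum_ic_i(v_i)\le\tau\}$ contains $x$ and has $M_\theta(x)$ elements. If $\tau=0$, let $B=S_1$. Otherwise, let

$$B=\Bigl\{v:\ \max_ic_i(v_i)\le\tau,\ \ \sum_i\lfloor n^2c_i(v_i)/\tau\rfloor\le n^2\Bigr\}\supseteq S_1.$$

For $v\in B\setminus S_1$ we have $\tau<\sum_ic_i(v_i)<\tau+\tau/n$, so the largest term exceeds $\tau/n$. Replacing that letter by one with $c_i=0$ gives a member of $S_1$. Hence $|B|\le n\alpha|S_1|$.

In both cases, $B$ is determined by the signs of

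$$n^2\bigl(g_i(a')-g_i(a)\bigr)-j\tau,\qquad 1\le i\le n,\quad a,a'\in A,\quad 0\le j\le n^2,$$

regarded as polynomials in the $d+1$ variables $(\theta,\tau)$. Lemmas 1 and 2 give $\log R=O(dw)$.

For the lower bound, take $d$ segments of length $\lfloor n/d\rfloor$. Give letter $a$ in position $i$ of segment $l$ the output $a(\theta_l-i+\frac12)$, and give each remaining letter $a$ the output $-a$. The choices $\theta_l\in\{0,\dots,\lfloor n/d\rfloor\}$ yield at least $(n/d)^d$ distinct unique maximizers. ∎

**Proof of Theorem 3:** If $x$ lies in an acceptance set $S_1$ with parameter $\theta$, then $M_*(x)\le M_\theta(x)\le|S_1|$. Together with (1), this proves a).

For b), use the family of Theorem 1 on the first $n'$ letters, and give all later letters output zero. The sets $\{v\}\times A^{n-n'}$, $v\in Z$, are disjoint acceptance sets of the required size. ∎

**Proof of Theorem 4:**

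a) In $M_u$, break ties in $M_*$ lexicographically. The sets $\{y:M_*(x\mid y)\le m\}$ are projections of Borel sets, so the decoder is universally measurable.

Condition on the transmitted word $x$ and the output $y$. If a decoder rates exactly $m$ members of $L$ at least as highly as $x$, it errs with probability

$$\phi(m)=1-(1-m/|L|)^{J-1}.$$

This function is increasing and concave on $[0,|L|]$, and $\phi(0)=0$. Since $M_u$ lists the members of $L$ first, it follows that $\phi(M_u(x\mid y))\le R(y)\,\phi(M_\theta(x\mid y))$. Now take expectations.

b) Use the metrics $G_\theta(y-x)$, with $G_\theta$ from Theorem 1 and subtraction modulo $\alpha$. For each $y$, this only relabels the letters at each time. Consider the channels $y=x+v$, $v\in Z$. On each of them, a suitable $\theta$ errs only when another codeword equals the transmitted one. Hence $\inf_\theta P_e(\theta)\le(J-1)\alpha^{-n}$.

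Let $v$ be uniform on $Z$. Given $y$ and the code, all messages whose codewords lie in $y-Z$ are equally likely. Any decoder therefore errs with probability at least

$$\tfrac12\Bigl[1-\bigl(1-|Z|\alpha^{-n}\bigr)^{J-1}\Bigr]\ \ge\ \tfrac14(J-1)|Z|\alpha^{-n}.$$

The same bound then holds for at least one $v\in Z$. ∎
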